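# On Learning to Coordinate Feasibly: Random Bits, Sequential Circuit Lower Bounds, and Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Montagna, Simi and Sorbi showed that random bits increase the power of algorithmic coordinators, and wondered whether physical agents need them. We study this question for players that are sequential circuits. We consider probabilistic coordinators that, from every reachable configuration, have an even chance of soon entering an efficiently recognizable state of permanent agreement.

We prove that all such coordinators can be made deterministic in polynomial time if and only if one can construct, in time polynomial in $s$, a string that no sequential circuit of size $s$ prints. Under this hypothesis, one fixed polynomial-time sequence replaces the coins of all of them with polynomial slowdown, even against probabilistic partners. The same hypothesis is equivalent to derandomizing, up to a small additive error, the rates of agreement that a coordinator can guarantee from every reachable configuration against small deterministic partners.

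Polynomially large *teams* of deterministic coordinators can replace the coins if and only if E requires exponential-size circuits. The sequential hypothesis implies this lower bound and follows from its nondeterministic version. Relative to some oracle, $\mathrm P=\mathrm{BPP}$ and teams suffice, but random bits still help a single coordinator.

## 1 Introduction

In the paradigm of Montagna and Osherson [15], two players each output one bit per round, knowing the bits of the earlier rounds. They learn to coordinate if their bits match in all but finitely many rounds. Case, Jain, Montagna, Simi and Sorbi [4] proved that probabilistic coordinators are stronger than deterministic ones. They also proved that Pitt's characterization of probabilistic learning by teams [18] does not carry over to coordination. These results led them to wonder whether a brain needs random bits to coordinate with its environment.

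Their separations use partners that simulate the coordinator they are meant to defeat. A physical partner has bounded size, so a somewhat larger coordinator might manage with pseudorandom bits. A passive predictor can run on all seeds of a generator and take a majority vote. A coordinator cannot, because it gets one play and its moves change the partner. It can try the seeds in succession, but the partner may remember enough about the earlier outputs to anticipate the next one.

We determine exactly which computational hardness overcomes this obstacle. Our players are *sequential circuits*: Boolean circuits with a register that persists between rounds. The relevant hypothesis is the following.

> **(S)** Some polynomial-time algorithm, on input $1^s$, outputs a string that no sequential circuit of size at most $s$ prints, at one bit per step, without input.

In the language of [15], we must construct a string that no small *blind* player plays. This is a worst-case requirement, since one wrong bit suffices.

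Our main result, Theorem 7 in Section 3, says that (S) is necessary and sufficient for removing the coins from feasible coordinators. We require that the coordinator and its partner have size at most $s$. We also require that, from every reachable configuration, they have an even chance of locking into agreement within $s$ rounds, and that locking be recognizable by a small circuit. The recognizing circuit need not be known to the coordinator. A second equivalence in Theorem 7 concerns rates of agreement with deterministic partners and needs no locking.

Section 4 proves sufficiency. Under (S), *one* polynomial-time computable sequence serves as the coin of every such coordinator, against partners of every size. It also works against partners that toss real coins (Corollary 12), a case that [4] set aside.

Section 5 treats teams. Polynomially large teams can replace the coins exactly when the Impagliazzo–Wigderson hypothesis holds (Theorem 14). Hypothesis (S) lies between that hypothesis and its nondeterministic version (Proposition 15). So, under a standard assumption, the coordinators above do not need random bits, and proving this unconditionally would give exponential circuit lower bounds. Relative to an oracle, ordinary pseudorandom generators exist and yet random bits help (Theorem 16).

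Randomization as a way to reach coordination is studied in [5,13], without our complexity bounds. Ben-Porath [2] showed that a deterministic automaton can exploit all automata with far fewer states. The closest work on resource-bounded play is that of Budinich and Fortnow [3] and of Hubáček, Naor and Ullman [7]. They relate equilibria with little randomness to one-way functions. Budinich and Fortnow also use circuit lower bounds to reduce one player to logarithmically many random bits. That player still needs a secret seed, whereas ours use none. Hardness assumptions equivalent to the derandomization of noninteractive algorithms are given by Liu and Pass [14]. Korten [12] connects explicit constructions with time-space tradeoffs.

Our proofs use the generators of [8,17,19], fingerprinting [9], and list decoding as a tool of hardness amplification [6,20]. They also use iterated compression, in the spirit of Korten [11]. In [11] the compression scheme is given to the algorithm. Here it depends on an unknown partner and can be read only sequentially. Theorem 9 is the step that handles these two difficulties.

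## 2 Mathematical preliminaries

Circuits use constants and AND, OR and NOT gates of fan-in at most two. The size of a circuit is its number of wires, including inputs and outputs. "Large" means above a threshold that may depend on the algorithms witnessing our hypotheses, but not on any player.

**Definition 1** A *machine* consists of a register, an initial content, and a circuit. In each step the circuit maps the register content and an input to an output and a new content. The size of a machine is the size of its circuit.

A *player* is a machine whose input in each round consists of $r\ge0$ fair coins and the partner's bit. Its output is one bit, computed by a part of the circuit that does not read the partner's current bit. It is *deterministic* if $r=0$.

A *printer* is a machine with no input and one output bit. A string is *$s$-printable* if it is an initial segment of the output of a printer of size at most $s$.

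Changing the initial content does not change the size. Hence every substring of an $s$-printable string is $s$-printable.

We write $PM$ for a probabilistic player, $M$ for a deterministic one, and $F$ for the partner. A *configuration* of $(PM,F)$ is the pair of register contents at the start of a round. It is *reachable* if some finite sequence of coin outcomes leads to it.

**Definition 2** $PM$ *$s$-coordinates* with $F$ if both have size at most $s$ and there is a set $\Lambda$ of configurations, recognized by a circuit of size at most $s$, such that:

(L1) starting from a reachable configuration in $\Lambda$, all rounds are matches, whatever the coins;

(L2) starting from any reachable configuration, the play visits $\Lambda$ within $s$ rounds with probability at least $1/2$.

We call $\Lambda$ a *locking set*.

Such players coordinate with probability one. For example, let $PM_0$ repeat its bit after a match and toss a coin in every other round. It coordinates in this sense with any small partner that repeats its bit after a match. This is a familiar rule in coordination games; compare [5].

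Some condition like (L2) is needed if a fixed sequence is to replace the coins. A partner of size $O(k)$ can store the first $k$ bits of that sequence and punish forever a coordinator that plays them. This is the mechanism of [4, Theorem 3].

**Definition 3** The *guaranteed rate* $v_s(PM,F)$ is the minimum, over reachable configurations, of the expected fraction of matches in the next $s$ rounds.

Besides (S), we use two standard hypotheses about $\mathrm E=\mathrm{DTIME}(2^{O(n)})$.

> **(C)** For some $\varepsilon>0$, some language in E requires circuits of size $2^{\varepsilon n}$ at all large lengths $n$.
>
> **(N)** The same holds for nondeterministic circuits.

By padding, (C) is equivalent to constructing, in time polynomial in $s$, a truth table with no circuit of size at most $s$. A circuit of size $s$ together with a counter gives a printer of size $O(s)$ for its truth table. Padding unprintable strings to lengths that are powers of two therefore shows that (S) implies (C).

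We need three published results.

**Fact 4** [8] *Assume (C). On input $1^m$ one can compute in polynomial time a field $\mathbb F$ of order $q=2^k\ge m$ and the table of a map $G:\mathbb F\to\{0,1\}^m$ with the following property. For every circuit of size at most $m$, the acceptance probabilities on a random value of $G$ and on a uniform string differ by at most $1/m$.*

Here the seeds have been identified with field elements. When fewer than $m$ bits are needed, $G(\beta)$ denotes the appropriate initial segment. The result relativizes [10]. Under (N), it holds for nondeterministic circuits as well [19].

For $z\in\{0,1\}^D$, let $p_z(X)=\sum_{i<D}z(i)X^i\in\mathbb F[X]$.

**Fact 5** [6] *Let $D\le q$, $0<\rho\le1$ and $\rho^2>D\delta$. There is a circuit of size $q^{O(1)}$ that, given sets $A_\alpha\subseteq\mathbb F$ $(\alpha\in\mathbb F)$ of size at most $\delta q$ each, outputs a list containing every $z\in\{0,1\}^D$ such that $p_z(\alpha)\in A_\alpha$ for at least $\rho q$ values of $\alpha$.*

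This is the Guruswami–Sudan algorithm applied to the points $(\alpha,\beta)$ with $\beta\in A_\alpha$. There are at most $\delta q^2$ of them, and the agreement $\rho q$ exceeds $\sqrt{D\delta q^2}$. The exponent in the size is absolute.

**Fact 6** [17] *For all $b,w,L,\varepsilon$ there is a generator that maps a seed of $O((b+\log(wL/\varepsilon))\log 2L)$ bits to $L$ blocks of $b$ bits, with two properties. Each block is computable from the seed and its index in time polynomial in the seed length. Further, the generator preserves to within $\varepsilon$ the probability of every event that can be decided by reading the blocks once, in order, with at most $w$ states between blocks. The transitions may be arbitrary and may depend on the position.*

## 3 Probabilistic vs. deterministic feasible coordinators

**N.B.** In this section all partners are deterministic. The bounds $T$ and $B$ are output in unary, so they are polynomial in $s$.

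**Theorem 7** *The following are equivalent.*

*(a) Hypothesis (S) holds.*

*(b) There are a constant $c$ and an infinite binary sequence $R$, whose first $t$ bits are computable in time polynomial in $t$, with the following property. If $s\ge2$ and $PM$ $s$-coordinates with $F$ with locking set $\Lambda$, then the play in which $PM$ reads its coins from $R$ enters $\Lambda$ within $s^c$ rounds.*

*(c) A polynomial-time algorithm, given $1^s$ and $PM$ of size at most $s$, outputs a deterministic player $M$ and a bound $T$ such that $M$ matches, in every round after $T$, every $F$ with which $PM$ $s$-coordinates.*

*(d) A polynomial-time algorithm, given $1^s$ and $PM$ of size at most $s$, outputs a deterministic player $M$ and a bound $B$ such that, for every $F$ of size at most $s$ and every $t$, the number of matches between $M$ and $F$ in the first $t$ rounds is at least*
$$\bigl(v_s(PM,F)-1/s\bigr)\,t-B .$$

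*(e) A polynomial-time algorithm, given $1^s$, outputs a deterministic player $M$ and a bound $T$ such that $M$ matches every player of size at most $s$ at least once in the first $T$ rounds.*

*Interpretation.* A coin matches any partner once in two rounds on average. The theorem says that if this very weak use of randomness can be removed, then so can all the uses in (b), (c) and (d). The difficulty lies in efficient construction: suitable small deterministic players exist by a union bound, as in [1].

*Proof.* The implications (a)$\Rightarrow$(b) and (a)$\Rightarrow$(d) are Corollary 12 and Theorem 13 below.

(b)$\Rightarrow$(c). Let $M$ simulate $PM$, using stored bits of $R$ as coins for $s^c$ rounds and zeros afterwards. Apply (L1).

(c)$\Rightarrow$(e). Given $F$ of size at most $s$, let $F'$ imitate $F$ up to and including the first match, and repeat the matched bit forever after. For an absolute constant $\kappa$, $PM_0$ $\kappa s$-coordinates with $F'$. The locking set consists of the configurations in which $F'$ has recorded a match. Take $M$ and $T$ from (c) for $PM_0$ and $\kappa s$. The first match of $M$ with $F'$ occurs by round $T+1$, and it is also a match with $F$.

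(d)$\Rightarrow$(e). The player that always tosses a coin has guaranteed rate $1/2$. For large $s$, the resulting $M$ has a match within $4B+1$ rounds.

(e)$\Rightarrow$(a). Take $M$ and $T$ for size $s+1$. Simulate $M$ for $T$ rounds against the opponent that always plays the opposite of $M$'s forthcoming move, and output this opponent's bits. A printer of size at most $s$ for this string would give a blind player of size at most $s+1$ that violates (e). ∎

The last argument is a bounded form of the diagonalization in [4, Fact 5]. For the two remaining implications we first amplify (S), from one guess per step to polynomially many.

**Definition 8** A *lister* is a machine that reads one $D$-bit block per step. In each step it outputs a list of $D$-bit blocks, computed by a part of the circuit that does not read the current input. A sequence $z_1,\dots,z_n$ of blocks is *$\sigma$-listable* if some lister of size at most $\sigma$, when fed this sequence, includes $z_j$ in its $j$-th list for every $j$.

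Each list has at most $\sigma$ entries. A consecutive subsequence of a $\sigma$-listable sequence is again $\sigma$-listable. We write $|Z|$ for the number of blocks in $Z$.

**Theorem 9** *Assume (S). For every integer $c\ge1$ there is a polynomial-time algorithm that, for all large $D$, outputs on input $1^D$ a sequence $Z$ of $D$-bit blocks that is not $D^c$-listable.*

*Proof.* Put $\sigma=D^c$. Use (S) to construct a string $f$ that is not $\sigma^4$-printable. Its length $N$ is polynomial in $D$, and exceeds $D$ when $D$ is large. Let $\lambda$ be least with $2^\lambda>DN\sigma$. Then $\lambda=O(\log D)$, so $2\lambda\le\sqrt D$ for large $D$.

Given a string $w$, pad it with zeros and cut it into $D$-bit blocks $w_1,\dots,w_n$, which we also read as integers. For $1\le a\le2^\lambda$, let $w\bmod a$ be the concatenation of the residues $w_j\bmod a$, each written with $\lambda$ bits.

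Form a tree with root $f$. A node $w$ of length greater than $D$ has the children $w\bmod a$, for $1\le a\le2^\lambda$. The other nodes are leaves. A child of $w$ has length
$$\lambda\lceil |w|/D\rceil\le |w|/\sqrt D .$$
So the depth $h$ is at most $2\log_D N=O(1)$, and the tree can be computed in polynomial time. Let $Z$ be the concatenation of the block sequences of all internal nodes.

Suppose that $Z$ is $\sigma$-listable. Then so is the block sequence of every internal node $w$. Fix a lister for it. Multiply the numbers $|y-w_j|$, over all $j$ and all entries $y\ne w_j$ of the $j$-th list. The product is a positive integer not exceeding $2^{DN\sigma}$.

Since $\operatorname{lcm}(1,\dots,u)\ge2^u$ for $u\ge7$ [16], some $a\le2^\lambda$ does not divide the product, and hence divides none of its factors. For this $a$ and every $j$, the block $w_j$ is the only block on the $j$-th list with residue $w_j\bmod a$. Following such children gives a path
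$$f=w^0,\ w^1,\ \dots,\ w^h,\qquad w^{i+1}=w^i\bmod a_i .$$

We build printers $P_h,\dots,P_0$ for these strings. Each has an extra enabling input, and leaves its register unchanged when it is not enabled. The printer $P_h$ is a shift register containing $w^h$.

The printer $P_i$ contains one copy of $P_{i+1}$, the lister for $w^i$, the current block of $w^i$, a counter modulo $D$, and a $\lambda$-bit buffer. Initially the current block is $w^i_1$, the lister has already read it, and $P_{i+1}$ has been advanced by $\lambda$ bits.

The printer $P_i$ spends $D$ enabled steps printing the current block $w^i_j$. In the first $\lambda$ of them it also enables $P_{i+1}$ and copies its output into the buffer. If $w^i_j$ is not the last block, the buffer now holds $w^i_{j+1}\bmod a_i$. In the last of the $D$ steps, $P_i$ selects from the current list the block with this residue. It makes that block current and feeds it to the lister. By the choice of $a_i$, the selected block is $w^i_{j+1}$. Thus the output of $P_i$ begins with $w^i$.

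Each level adds a lister, at most $\sigma$ divisions of $D$-bit integers, and control circuitry. This costs $O(\sigma^3)$ wires, with an absolute constant. Hence $P_0$, permanently enabled, prints $f$ and has size $O((h+1)\sigma^3)$. For large $D$ this is at most $\sigma^4$, a contradiction. ∎

## 4 A universal coin sequence and guaranteed rates

**N.B.** In this section we assume (S), so Fact 4 is available.

Given $G$ and a sequence $Y=y_1,\dots,y_n$ of blocks, *track $\alpha$ of $Y$* is the string
$$G(p_{y_1}(\alpha))\,G(p_{y_2}(\alpha))\cdots G(p_{y_n}(\alpha)).$$
We call its $j$-th part the *piece* $(\alpha,j)$. Let $W(Y)$ be the concatenation of the $q$ tracks in a fixed order.

A partner meets the tracks one after another. A lister, however, can store the configuration at the start of each track and run all the tracks side by side. It then obtains $q$ constraints on the next block *before* reading that block. Both proofs below rest on this change of order.

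**Definition 10** A *system* is a machine that reads one input bit per step, possibly together with fair *noise* bits, and has a *flag* computed from its register. It is *$n$-recurrent* if it has size at most $n$ and, from every reachable register content, random input raises the flag within $n$ steps with probability at least $1/2$. An input string *misses* if the flag is down initially and after every step.

**Theorem 11** *There is a polynomial-time algorithm that, for all large $n$, outputs on input $1^n$ a string $W_n$ with the following property. For every $n$-recurrent system and every reachable starting content, $W_n$ misses with probability at most $2^{-n}$ over the noise. In particular, it never misses in a system without noise.*

*Proof.* Take $G$ from Fact 4 with $m=n^4$, and use pieces of length $\ell=3n^2$. Put $D=n$ and $\delta=2^{-n}+n^{-4}$, so that $D\delta<1$. The listers below have size at most $n^c$, for a constant $c$ that depends on the generator but not on the sequence being listed. Take $Z=z_1,z_2,\dots$ from Theorem 9 for this $c$, and put $W_n=W(Z)$.

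First consider a system without noise. From a reachable content $\gamma$, a random $\ell$-bit string misses with probability at most $2^{-3n}$. Missing is decided by a circuit of size $O(n^3)\le m$. Therefore
$$A(\gamma)=\{\beta\in\mathbb F: G(\beta)\text{ misses from }\gamma\}$$
has at most $\delta q$ elements.

Suppose that $W_n$ misses. We build a lister for $Z$. It holds one content $\gamma_\alpha$ for each $\alpha\in\mathbb F$, initially the system's content at the start of track $\alpha$. It computes the sets $A(\gamma_\alpha)$ by trying all $\beta$, and outputs the list given by Fact 5 with $\rho=1$. On reading a block $z$, it advances each $\gamma_\alpha$ on the input $G(p_z(\alpha))$.

Before $z_j$ is read, $\gamma_\alpha$ is the system's actual content at the start of piece $(\alpha,j)$. That piece misses, so $p_{z_j}(\alpha)\in A(\gamma_\alpha)$ for every $\alpha$. Hence $z_j$ is on the list. The size of the lister is a fixed polynomial in $n$ and $q$. This contradicts the choice of $Z$.

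Now allow noise. A piece uses a noise string $\nu$ of at most $n\ell$ bits. Call $\nu$ *bad for $\gamma$* if, with this noise, more than a fraction $2^{-n}$ of the $\ell$-bit inputs miss from $\gamma$. By Markov's inequality, if $\gamma$ is reachable then $\nu$ is bad with probability at most $2^{-2n}$.

Let $L=q|Z|$ be the number of pieces. For large $n$ we have $L\le2^{n-1}$. Let $\mathcal E$ be the event that $W_n$ misses and that no piece has noise that is bad for the content at its start. If $W_n$ misses with probability greater than $2^{-n}$, then
$$\Pr(\mathcal E)>2^{-n}-L2^{-2n}\ge2^{-n-1}.$$
The event $\mathcal E$ can be decided by reading the $L$ noise strings once, in order, with $2^n+1$ states. By Fact 6 with $\varepsilon=2^{-n-2}$, some seed of $O(n^4)$ bits generates noise in $\mathcal E$.

Give the lister this seed and an $n$-bit counter for $j$. It can then compute the noise of piece $(\alpha,j)$, and use it both to define $A(\gamma_\alpha)$ and to advance $\gamma_\alpha$. This noise is not bad, so Fact 4 again gives $|A(\gamma_\alpha)|\le\delta q$. The lister still has size a fixed polynomial in $n$ and $q$, and we reach the same contradiction. ∎

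**Corollary 12** *There are a polynomial-time computable sequence $R$ and a constant $c$ with the following property. Suppose that $s\ge2$ and that $PM$ $s$-coordinates with a possibly probabilistic $F$, with locking set $\Lambda$. If $PM$ reads its coins from $R$, then the play enters $\Lambda$ within $s^c$ rounds with probability at least $1-2^{-s}$, and eventually with probability one. If $F$ is deterministic, it enters $\Lambda$ within $s^c$ rounds.*

*Proof.* Let $R=W_1W_2W_3\cdots$, setting $W_n=0$ for the finitely many small $n$. Suppose that $PM$ uses $r$ coins per round. We may assume $r\ge1$.

Form a system that collects $r$ input bits and then simulates one round, using the coins of $F$ as noise. Its flag indicates membership in $\Lambda$. It has size $O(s)$. By (L2), it is $n$-recurrent for every $n\ge\kappa s^2$, where $\kappa$ is a sufficiently large constant.

For every such $n$, the segment $W_n$ raises the flag with conditional probability at least $1-2^{-n}$, whatever happened before. The first of these segments ends within $s^{O(1)}$ bits. ∎

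The coordinator using $R$ needs to know neither $s$ nor $\Lambda$.

To guarantee a *rate*, it is not enough that one piece succeeds. The next construction uses the observed mismatches to revise the sequence of coins.

**Theorem 13** *Statement (d) of Theorem 7 holds.*

*Proof.* We have $v_{ks}\ge v_s$ for every positive integer $k$. Replacing $s$ by a fixed multiple, we may therefore assume that $s$ is large. Put
$$\eta=\frac1{4s},\qquad D=s,\qquad K=s^2,\qquad m=s^6 .$$
Take $G$ from Fact 4. A *trial* consists of $s^4$ rounds of $PM$, whose coins are supplied by one value of $G$. Take $Z$ from Theorem 9, for an exponent $c$ specified at the end of the proof.

The player $M$ runs one copy of $PM$ without interruption. It keeps a threshold $\theta\in\{0,\eta,2\eta,\dots,1\}$ and a subsequence $Y$ of $Z$. Initially $\theta=1$ and $Y=Z$.

In a *pass*, $M$ feeds $W(Y)$ to $PM$ as coins. This gives $q$ trials for each position of $Y$. A trial is *poor* if its fraction of matches is less than $\theta$. A position is *exposed* if at least $\eta q$ of its trials are poor. After each pass, $M$ acts as follows.

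- If fewer than $\eta|Y|$ positions are exposed, the pass is *good*, and $M$ changes nothing.
- Otherwise the pass is *bad*, and $M$ deletes the exposed positions from $Y$. If $Y$ becomes empty, $M$ lowers $\theta$ by $\eta$ and restores $Y=Z$.

No trial is poor when $\theta=0$, so the procedure is well defined. A circuit for $M$ can be built in polynomial time. Since $|Z|(1-\eta)^K<1$ for large $s$, at most $K$ bad passes occur at each threshold.

Fix a deterministic $F$ of size at most $s$, and let $v=v_s(PM,F)$.

*Claim. If $\theta\le v-\eta$, then $Y$ does not become empty at threshold $\theta$.*

Assume the claim for the moment. Then $\theta>v-2\eta$ throughout the play. In a good pass, at most a fraction $2\eta$ of the trials are poor. So the fraction of matches in that pass is at least
$$\theta(1-2\eta)\ge v-4\eta=v-1/s .$$
There are at most $(4s+1)K$ bad passes in all, and each pass lasts at most $q|Z|s^4$ rounds. Allowing for one unfinished pass, we obtain (d) with
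$$B=\bigl((4s+1)K+1\bigr)\,q|Z|s^4 .$$

*Proof of the claim.* Start a trial at a reachable configuration $\gamma$, with truly random coins. Divide it into $s^3$ periods of $s$ rounds. Conditional on the past, each period has an expected fraction of matches of at least $v$. By the Azuma–Hoeffding inequality, the trial is poor with probability at most $e^{-2s^3\eta^2}=e^{-s/8}$.

A circuit of size $O(s^5)\le m$ decides from the coins whether the trial is poor. Hence
$$A(\gamma)=\{\beta:\text{the trial from }\gamma\text{ with coins }G(\beta)\text{ is poor}\}$$
has density at most $\delta=e^{-s/8}+s^{-6}$. For large $s$ we have $\eta^2>D\delta$.

Suppose that $K'\le K$ bad passes empty $Y$ at this threshold. Let $Y_1=Z,Y_2,\dots,Y_{K'}$ be the sequences used in them. We build a lister for $Z$.

It holds configurations $\gamma_{i,\alpha}$ for $1\le i\le K'$ and $\alpha\in\mathbb F$. Initially $\gamma_{i,\alpha}$ is the actual configuration at the start of track $\alpha$ in the $i$-th bad pass. For each $i$, it applies Fact 5 with $\rho=\eta$ to the sets $A(\gamma_{i,\alpha})$. It outputs the union of the $K'$ lists.

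On reading a block $z$, it does the following for $i=1,2,\dots,K'$ in turn. It advances every $\gamma_{i,\alpha}$ by the trial with coins $G(p_z(\alpha))$. If at least $\eta q$ of these trials are poor, it stops, leaving the configurations with larger $i$ unchanged.

We verify the following invariant by induction on $j$: before $z_j$ is read, $\gamma_{i,\alpha}$ is the actual configuration in track $\alpha$ of the $i$-th bad pass after the trials for the positions of $Y_i$ that precede $j$. Positions here are numbered as in $Z$. Position $j$ belongs to $Y_i$ exactly when it was exposed in none of the first $i-1$ bad passes. By the invariant, the lister reproduces the trials for $j$ in those passes. It therefore advances exactly the rows $i$ for which $j$ belongs to $Y_i$, and the invariant is preserved.

In particular, all the stored configurations are reachable, so Fact 5 applies. Every position $j$ is exposed in some bad pass $i$. For that $i$, we have $p_{z_j}(\alpha)\in A(\gamma_{i,\alpha})$ for at least $\eta q$ values of $\alpha$. Thus $z_j$ is on the list.

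The size of this lister is a fixed polynomial in $s$ and $q$, and does not depend on $|Z|$. Choosing $c$ so that it is at most $s^c$ contradicts the choice of $Z$. ∎

This completes the proof of Theorem 7. The last argument uses only that success in a round is visible to the coordinator and computable by a small circuit. It applies equally to any other 0–1 payoff with these properties.

## 5 Teams vs. single coordinators

**N.B.** In this section all partners are again deterministic.

The members of a team play separate games with the partner, so they can use separate seeds. This changes the hardness that is needed.

**Theorem 14** *Hypothesis (C) holds if and only if there is a polynomial-time algorithm with the following property. Given $1^s$ and $PM$ of size at most $s$, it outputs a list of deterministic players and a bound $T$ in unary such that, whenever $PM$ $s$-coordinates with $F$, at least one listed player matches $F$ in every round after $T$.*

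*Under (C), all but a fraction $1/s$ of the listed players can be made to do so.*

*Proof.* Assume (C), and let $s\ge2$. With random coins, the play visits $\Lambda$ within $T=s^2$ rounds with probability at least $1-2^{-s}$. This event is decided by a circuit of size $O(s^3)$. Apply Fact 4 with a suitable $m=O(s^3)$, $m\ge s^3$. For each $\beta$, list the player that runs $PM$ with coins $G(\beta)$ followed by zeros. The fraction that fail is at most $2^{-s}+1/m\le1/s$.

Conversely, let $M^1,\dots,M^K$ and $T$ be the output for $PM_0$ and a large $s$. For each string $u$ of moves, we define a set $I_u$ of team members and a reply $b_u$. Let $I_\emptyset$ be the whole team. The members of $I_u$ have all played $u$ and received the replies defined along $u$. Let $b_u$ be a bit that at most half of them play next. Let $I_{ua}$ consist of those that play $a$ next.

The strings $u$ with $|u|\le T+K$ and $I_u\ne\emptyset$ form a tree with at most $K(T+K+1)$ nodes. Every match at least halves the set of members. Hence each path in the tree contains at most $\log_2K$ matches.

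Number the nodes and add a sink. Form the table that maps a node $u$ and a move $a$ to the node $ua$ and its reply, or to the sink if $ua$ is not in the tree. With an extra argument selecting an output bit, this is the truth table of a Boolean function $\tau$. It can be computed in time polynomial in $s$.

Suppose that $\tau$ has a circuit of size at most $\sqrt s$. Then there is a player $F$ of size $O(\sqrt s\log s)\le s$ that follows the tree and, once in the sink, copies the coordinator's previous move.

We check that $PM_0$ $s$-coordinates with $F$. Let $\Lambda$ consist of the configurations in which $F$ is in the sink and $PM_0$ has just seen a match. Then (L1) holds. Conditional on any past, the next two rounds contain a match with probability at least $1/2$. After at most $\log_2K+1$ matches the play is in $\Lambda$. So the expected time to reach $\Lambda$ is at most $4(\log_2K+1)\le s/2$, and Markov's inequality gives (L2).

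However, every team member stays in the tree for $T+K$ rounds and has at most $\log_2K<K$ matches there. Each therefore has a mismatch after round $T$, a contradiction. Thus $\tau$ has no circuit of size $\sqrt s$, and (C) follows. ∎

**Proposition 15** *(N) implies (S), and (S) implies (C).*

*Proof.* The second implication was shown in Section 2. For the first, there are at most $2^{O(s\log s)}$ $s$-printable strings of length $s^2$. A nondeterministic circuit of size polynomial in $s$ recognizes them by guessing the printer. For large $s$, the nondeterministic version of Fact 4 therefore gives a list of $s^2$-bit strings, one of which is not $s$-printable. The concatenation of the list is not $s$-printable either. ∎

*Interpretation.* Under (N), all five statements of Theorem 7 are true, and any one of them implies (C). We do not know whether (C) implies (S). The next theorem shows that a proof could not relativize.

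In the relativized setting, all algorithms and circuits may query the oracle. An oracle gate with $t$ inputs uses $t$ input wires.

**Theorem 16** *There is an oracle $O$ relative to which (C) holds and (S) fails.*

*Proof.* Fix a Boolean function $g$ whose restriction to each large length $n$ has no ordinary circuit of size $2^{n/2}$. Start with the oracle containing $\langle0,u,0^{2^{|u|}}\rangle$ for all $u$ with $g(u)=1$. Then $g$ is in $\mathrm E^O$.

Let $A_1,A_2,\dots$ list every oracle algorithm infinitely often, with $A_i$ clocked to run for at most $s^i$ steps on input $1^s$. Put $S_n=\lfloor2^{n/20}\rfloor$.

*Stage $i\ge1$.* Choose $w=w_i$ larger than all the time bounds used in earlier stages and larger than the number of strings added in those stages. We also take it large enough for the estimates below. Put $s=w^3$. Let $x=x_1\cdots x_L$ be the output of $A_i(1^s)$ with the current oracle. Thus $L\le s^i$.

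Choose distinct *labels* $k_1,\dots,k_{L+1}\in\{0,1\}^w$. For $t\le L$, add $\langle i,k_t,j\rangle$ to the oracle whenever the $j$-th bit of $k_{t+1}x_t$ is 1. These queries are encoded with length between $w$ and $O(w)$. A printer of size $O(w^2)\le s$, started at $k_1$, now prints $x$.

Call $n$ *critical* for this stage if $w\le S_n\le s^i$. We choose the labels so that two conditions hold.

(i) The computation of $A_i(1^s)$ makes no stage-$i$ query about a label.

(ii) For each critical $n$, every oracle circuit with $n$ inputs and size at most $S_n$ makes stage-$i$ queries about at most $S_n^3$ labels in total, over all its $2^n$ inputs.

We show that uniformly random distinct labels work with probability tending to one as $w$ grows. For (i) this is immediate, since both $L$ and the running time are polynomial in $w$.

For (ii), fix a critical $n$ and a circuit, and write $S=S_n$. Evaluate the circuit on all inputs simultaneously, one gate per phase. There are at most $S$ phases and at most $Q=2^nS$ queries. Since $n$ is critical, $Q$ is polynomial in $w$. At the end of each phase, reveal the successors of all labels queried in it.

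Call a $w$-bit string *fresh* in a phase if it is queried in that phase and was neither queried nor revealed earlier. Examine the fresh strings one at a time, learning whether each is a label and, if so, which one. Conditional on everything learned so far, the unknown labels are uniformly distributed among the strings not yet seen. So each fresh string is a label with conditional probability at most $(L+1)/(2^w-2Q)$. The probability of meeting at least $S^2$ fresh labels is therefore at most
$$\left(\frac{Q(L+1)}{2^w-2Q}\right)^{S^2}\le2^{-wS^2/2}.$$
There are at most $2^{S^2}$ circuits of size at most $S$, and $O(i\log s)$ critical lengths. A union bound shows that, with probability tending to one, every such circuit meets fewer than $S^2$ fresh labels.

By induction on the phases, every queried label lies fewer than $S$ places after some fresh label. This gives (ii), and completes the stage.

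Strings added at later stages are too long to affect (i) or (ii). Hence the output of each clocked $A_i$, on the input chosen for it, is printable in the final oracle. So (S) fails.

Now suppose that, for a large $n$, an oracle circuit of size at most $S=S_n$ computes $g$ on length $n$. We count the members of $O$ that it queries on some input. Fewer than $2S$ of them belong to the initial part of $O$. Let $i$ be the last stage with $w_i\le S$, if there is one. Later stages contribute nothing, and earlier stages contribute fewer than $w_i\le S$ strings.

Stage $i$ contributes strings for at most $S^3$ labels. This follows from (ii) if $n$ is critical for that stage, and from $L<S$ otherwise. Each label accounts for at most $2S$ strings.

Thus $O(S^4)$ members of $O$ are queried in all. Replacing every oracle gate by a table lookup gives an ordinary circuit for $g$ of size $O(S^6)<2^{n/2}$. This contradicts the choice of $g$, so (C) holds relative to $O$. ∎

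**Corollary 17** *Relative to some oracle, $\mathrm P=\mathrm{BPP}$ and the teams of Theorem 14 exist, but statement (c) of Theorem 7 fails already for the constant-size coordinator $PM_0$.*

*Proof.* Use the oracle of Theorem 16. Fact 4 relativizes, which gives $\mathrm P=\mathrm{BPP}$ and the teams. The implications (c)$\Rightarrow$(e)$\Rightarrow$(a) also relativize, and they use (c) only for $PM_0$. ∎
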